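# Rare Event Simulation with Vanishing Error for Confined Small Noise Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability that a uniformly elliptic diffusion with noise of size $\sqrt\epsilon$ remains in a smooth domain up to a fixed time, when its most likely trajectory slides along the boundary. We assume that this trajectory is unique and nondegenerate, and that it meets the boundary on finitely many time intervals with a positive multiplier. We first show that every locally bounded importance sampling feedback that does not depend on $\epsilon$ has relative error at least $\exp(c\epsilon^{-1/3})$ along a sequence $\epsilon\to0$. We then construct, in any dimension and without reversibility, an unbiased continuous time estimator with relative error $O(\epsilon^\gamma)$, for any prescribed $\gamma<1/6$. Its main term is built from one optimal trajectory, a Riccati equation and a universal Airy boundary layer. The proof also gives the exact asymptotics of the probability, including the constant, and a total variation approximation of the conditioned process.

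## 1 Introduction

Many rare events require a system to remain in a region that its dynamics would carry it out of. Examples are survival in the presence of an absorbing barrier, and the event that a process stays in a tube around a prescribed path. Such events constrain the path at every instant, and this changes what an efficient Monte Carlo method must do.

For terminal costs, Vanden-Eijnden and Weare [1] found that importance sampling can have relative error tending to zero with the noise. Building on work of Dupuis and Wang [2], they use the feedback of the limiting deterministic control problem, which does not depend on the noise level $\epsilon$. They point out that the usual criterion of log-efficiency allows errors of size $\exp(\epsilon^{-\alpha})$ with $0<\alpha<1$. They also indicate that their results extend, in modified form, to functionals stopped at the exit from a domain.

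We show that for confinement the stretched exponential error really occurs, with $\alpha=1/3$, and that no feedback independent of $\epsilon$ avoids it. We then show how to recover vanishing error. Both results hold under the nondegeneracy conditions of Assumption 3 below.

To be specific, let
$$dX^\epsilon=b(t,X^\epsilon)\,dt+\sqrt\epsilon\,\sigma(t,X^\epsilon)\,dW,\qquad X^\epsilon(0)=x_0\in D\subset\mathbb R^d. \tag{1}$$
We wish to estimate $\Phi^\epsilon=\mathbf E[\mathcal G]$, where
$$\mathcal G=e^{-\mathcal C(X^\epsilon)/\epsilon}\,\mathbf 1\{X^\epsilon(t)\in D\text{ for all }t\le T\},\qquad \mathcal C(\varphi)=\int_0^T l(t,\varphi)\,dt+g(\varphi(T)). \tag{2}$$
When $l=g=0$ this is a survival probability. A tube around a smooth path is reduced to a fixed ball by subtracting the path.

A *feedback* is a Borel map $v:[0,T]\times D\to\mathbb R^d$ that is bounded on compact sets. Importance sampling simulates the process with drift $b+\sigma v$ and averages $M$ independent copies of $\mathcal GZ_v$. In terms of the process $W$ in (1), the likelihood ratio is
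$$Z_v=\exp\Big(-\frac1{\sqrt\epsilon}\int_0^T\langle v,dW\rangle+\frac1{2\epsilon}\int_0^T|v|^2dt\Big).$$
The relative error, meaning the standard deviation divided by the mean, is
$$\rho=\sqrt{\frac{R^\epsilon(v)-1}{M}},\qquad R^\epsilon(v)=\frac{\mathbf E[\mathcal G^2Z_v]}{(\Phi^\epsilon)^2}.$$

**Definition 1.** A scheme is *log-efficient* if $\epsilon\log R^\epsilon\to0$. An unbiased estimator has *vanishing error* if $\rho\to0$ as $\epsilon\to0$ with $M$ fixed.

Several ingredients of our construction have precedents. Ferré [4] builds feedbacks from a Riccati expansion around one optimal trajectory. Dupuis, Spiliopoulos and Zhou [3] use $\epsilon$-dependent local corrections for escape from a rest point. Li, Reimann, Schorlepp and Stadler [5] obtain vanishing error, after localization, for finite dimensional Gaussian events with smooth boundary. The sharp asymptotics in [6, 7, 8] treat smooth functionals, terminal events and exit problems, and their prefactors are powers of $\epsilon$.

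Airy layers originate in diffraction theory [9]. They appear in the short time heat kernel outside a convex obstacle, studied by Buslaev [10], Ikeda and Kusuoka [11], Hsu [12] and Hargé [13]. Hsu identifies the constant term for a reflecting boundary. Groeneboom [14] solved the problem of Brownian motion with a parabolic barrier, and Ferrari and Spohn [15] identified the diffusion that describes the fluctuations above such a barrier. We take our one dimensional profiles from these works. Our contribution is to assemble them into a change of measure for general drift, diffusion matrix and domain, with a weight that is asymptotically constant in mean square, and to prove the obstruction for feedbacks independent of $\epsilon$. We know of no earlier estimator with even polynomially bounded relative error for this class of problems.

Section 2 describes the method and states the results, and Section 3 gives two examples. Section 4 constructs the estimator. Section 5 proves vanishing error and the asymptotic formula. Section 6 proves the lower bound. The following two assumptions hold throughout.

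**Assumption 1.** The functions $b,\sigma,l,g$ are smooth and bounded, with bounded first derivatives. The set $D$ is open with smooth boundary.

**Assumption 2.** The matrix $\sigma$ is $d\times d$, and $a=\sigma\sigma^T$ is uniformly positive definite.

## 2 Discussion and statements of main results

### 2.1 Motivation and description of the method

The control problem associated with (2) has a state constraint:
$$G=\min_{\varphi(0)=x_0,\ \varphi\subset\bar D}J(\varphi),\qquad J(\varphi)=\frac12\int_0^T\langle\dot\varphi-b,a^{-1}(\dot\varphi-b)\rangle\,dt+\mathcal C(\varphi).$$
Put $\mathcal H(t,x,p)=\langle b,p\rangle-\frac12\langle p,ap\rangle+l$. Let $\mathsf d(t,x)$ be the signed distance to $\partial D$ in the metric $a(t,\cdot)^{-1}$, positive in $D$. It is smooth near $\partial D$.

**Assumption 3.**

(a) The minimizer $\hat\varphi$ is unique. The contact set $K=\{t:\hat\varphi(t)\in\partial D\}$ is a union of $n\ge1$ disjoint intervals $[t_i^{\rm in},t_i^{\rm out}]$ of positive length, called *arcs*. The last arc may end at $T$.

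(b) There are an absolutely continuous $p$, a smooth strictly positive function $F$ on $K$, and a number $\nu\ge0$, with $\nu=0$ unless $T\in K$, such that along $\hat\varphi$
$$\dot{\hat\varphi}=\nabla_p\mathcal H,\qquad \dot p=-\nabla_x\mathcal H+F\mathbf 1_K\nabla\mathsf d,\qquad p(T)=\nabla g-\nu\nabla\mathsf d .$$

(c) Let $J_t(\varphi)$ be the cost of $\varphi$ on $[t,T]$, including $g$, minus $\int_{K\cap[t,T]}F\,\mathsf d(s,\varphi)\,ds+\nu\,\mathsf d(T,\varphi(T))$. Let $\mathcal Q_t$ be its second derivative at $\hat\varphi$. Call $\xi\in H^1([t,T])$ *admissible* if $\langle\nabla\mathsf d,\xi\rangle=0$ on $K\cap(t,T]$. Then $\mathcal Q_0[\xi]>0$ for every nonzero admissible $\xi$ with $\xi(0)=0$.

The equations in (b) are the first order optimality conditions. Positivity of $F$ and condition (c) are the usual strict complementarity and second order conditions of state constrained control; see [17].

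The form $\mathcal Q_0$ is a compact perturbation of a coercive form, so (c) makes it coercive on the variations in question. Extension by zero gives the same for $\mathcal Q_t$. We may therefore define a symmetric matrix $\hat H(t)$ by
$$\langle\eta,\hat H(t)\eta\rangle=\min\{\mathcal Q_t[\xi]:\xi\text{ admissible},\ \xi(t)=\eta\}, \tag{3}$$
and set
$$\hat S(t,x)=J_t(\hat\varphi)+\langle p,x-\hat\varphi\rangle+\tfrac12\langle x-\hat\varphi,\hat H(x-\hat\varphi)\rangle .$$
Off $K$, dynamic programming for (3) gives the usual Riccati equation for $\hat H$. Together with (b), it says that
$$\partial_t\hat S+\mathcal H(t,x,\nabla\hat S)\ \text{ has zero Taylor polynomial of degree two at }\hat\varphi(t). \tag{4}$$

On $[t_i^{\rm in},t_i^{\rm out})$, formula (3) defines only the block of $\hat H$ tangent to $\partial D$. We complete it to a symmetric matrix by requiring
$$\nabla\big(\partial_t\mathsf d+\langle\nabla\mathsf d,\,b-a\nabla\hat S\rangle\big)=0\quad\text{at }\hat\varphi(t). \tag{5}$$
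This prescribes $\hat H$ on the transversal vector $a\nabla\mathsf d$, so the completion is unique.

Away from the arcs our feedback is $-\sigma^T\nabla\hat S$. On an arc a second scale appears. Staying at distance $y$ from the boundary costs $Fy/\epsilon$ per unit time in the exponent, while remaining in a strip of width $y$ costs about $\epsilon/y^2$. These balance at $y\sim\epsilon^{2/3}$. The process crosses such a strip in time $\epsilon^{1/3}$, so a sampler with the wrong profile in the strip makes about $\epsilon^{-1/3}$ errors of order one.

The correct profile comes from the operator $\mathcal A=-\frac12\partial_\zeta^2+\zeta$ on $(0,\infty)$, with a Dirichlet condition at zero. Its eigenvalues $\lambda_k$ are such that $-2^{1/3}\lambda_k$ is the $k$th zero of the Airy function, and its normalized eigenfunctions are
$$\psi_k(\zeta)=2^{1/6}\,\frac{\mathrm{Ai}(2^{1/3}(\zeta-\lambda_k))}{\mathrm{Ai}'(-2^{1/3}\lambda_k)} .$$
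We write
$$\psi=\psi_1,\qquad \lambda=\lambda_1\approx1.856,\qquad \kappa_*=\frac{2^{-1/6}}{\mathrm{Ai}'(-2^{1/3}\lambda)}\approx1.27 .$$

Near each arc we change space and time so that the normal motion is governed by $\mathcal A$. The sampler follows $\psi$ on approach and along the first half of the arc. It then switches to an exact one dimensional solution that describes the end of the arc. This gives a feedback $\hat v^\epsilon$ in a tube of fixed radius $r$ around $\hat\varphi$, and a sampling law $\hat Q^\epsilon$. Paths that leave the tube contribute an exponentially small fraction of $\Phi^\epsilon$, which we estimate separately. The resulting estimator $\hat\delta(\epsilon)$ is defined in Section 4.3.

### 2.2 Main results

Our first theorem says that no feedback works at both of the noise levels $\epsilon$ and $2\epsilon$.

**Theorem 1.** *Under Assumptions 1–3 there are $c,\epsilon_0>0$ such that, for every $\epsilon\le\epsilon_0$ and every feedback $v$,*
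$$\max\{R^\epsilon(v),R^{2\epsilon}(v)\}\ge\exp(c\,\epsilon^{-1/3}).$$
*In particular, $\limsup_{\epsilon\to0}\epsilon^{1/3}\log R^\epsilon(v)>0$ whenever $v$ does not depend on $\epsilon$.*

This applies to any feedback obtained from the first order Hamilton–Jacobi equation or from a fixed subsolution of it. The boundary layer removes the loss entirely.

**Theorem 2.** *Let Assumptions 1–3 hold and let $0<\gamma<1/6$. If the tube radius $r$ is small enough, independently of $\epsilon$, then $\hat\delta(\epsilon)$ is unbiased and, for small $\epsilon$,*
$$\rho(\hat\delta(\epsilon))\le C\epsilon^\gamma/\sqrt M .$$
*Moreover, $\hat Q^\epsilon$ is within $C\epsilon^\gamma$ in total variation of the conditioned law $\mathbf E[\mathcal G;X^\epsilon\in\cdot\,]/\Phi^\epsilon$.*

Since the weight of a sample is asymptotically constant, its value determines $\Phi^\epsilon$.

**Theorem 3.** *Under Assumptions 1–3, for every $0<\gamma<1/6$,*
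$$\Phi^\epsilon=\big(1+O(\epsilon^\gamma)\big)\,\mathcal D\,\prod_{i=1}^n\frac{\kappa_*\kappa_i\,\epsilon^{1/6}}{\big(F(t_i^{\rm in})F(t_i^{\rm out})\big)^{1/6}}\ \exp\Big(-\frac G\epsilon-\frac{\lambda}{\epsilon^{1/3}}\int_KF^{2/3}dt\Big).$$
*Here*
$$\mathcal D=\lim_{\theta\to0}\,(2\pi\theta)^{-n/2}\exp\Big(-\frac12\int_{[0,T]\setminus\bigcup_i(t_i^{\rm in}-\theta,\,t_i^{\rm in})}\operatorname{tr}\big(a(t,\hat\varphi)\hat H\big)\,dt\Big)\in(0,\infty),$$
*and $\kappa_i=\kappa_*$ if $t_i^{\rm out}<T$. If $t_n^{\rm out}=T$, then*
$$\kappa_n=\int_0^\infty e^{-m\zeta}\psi(\zeta)\,d\zeta,\qquad m=\nu\,(\epsilon F(T))^{-1/3}. \tag{6}$$

When $\nu>0$ we have $\kappa_n\sim\sqrt2\,m^{-2}$, because $\psi'(0)=\sqrt2$.

**Remark 1.** The obstruction does not require an infinite exit penalty. Consider the stopped cost $\int_0^{\tau_D\wedge T}l\,dt+g(X^\epsilon(\tau_D\wedge T))$ from equation (17) of [1], where $\tau_D$ is the exit time. Suppose Assumption 3 holds and $\inf_{\partial D}g>G+T\sup|l|$. By Theorem 3, exiting paths change the mean by an exponentially small fraction. They can only increase the second moment. Hence Theorem 1 also holds for this functional, whose data are smooth and bounded. The theorems proved in [1] concern terminal costs and are not affected.

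**Remark 2.** As in [1], the analysis is in continuous time, and we do not study discretization. Isolated contact times, including a transversal arrival at time $T$, are excluded by Assumption 3. The constants may depend on the dimension.

## 3 Illustrative examples

### 3.1 Brownian motion above a concave curve

Let $\phi$ be smooth, with $\phi''<0$, $\phi(0)<0$ and a positive maximum at $t_2<T$. Take $X^\epsilon=\sqrt\epsilon W-\phi$, $D=(0,\infty)$ and $l=g=0$. The optimal path of $\sqrt\epsilon W$ follows the tangent line from the origin until it touches $\phi$ at a time $t_1$. It follows $\phi$ until $t_2$ and is then constant.

The problem is strictly convex, and Assumption 3 holds with $F=|\phi''|$. We have $\hat H=1/(t_1-t)$ before $t_1$ and $\hat H=0$ afterwards. Therefore
$$\Phi^\epsilon\sim\frac{\kappa_*^2\,\epsilon^{1/6}}{\sqrt{2\pi t_1}\,|\phi''(t_1)\phi''(t_2)|^{1/6}}\exp\Big(-\frac G\epsilon-\frac\lambda{\epsilon^{1/3}}\int_{t_1}^{t_2}|\phi''|^{2/3}dt\Big).$$

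Now shift $\sqrt\epsilon W$ by its optimal path. Integration by parts shows that a surviving path has weight
$$\exp\Big(-\frac G\epsilon-\frac1\epsilon\int_KFX^\epsilon dt\Big)\le e^{-G/\epsilon}.$$
Thus $R^\epsilon\le e^{-G/\epsilon}/\Phi^\epsilon\le\exp(C\epsilon^{-1/3})$. This scheme is log-efficient, and it shows that the exponent $1/3$ in Theorem 1 cannot be increased. Adding a large nonnegative bump $g$ supported near zero gives an instance of Remark 1.

### 3.2 An Ornstein–Uhlenbeck process outside a ball

Take $b(x)=-x$, cut off far from the origin, $\sigma=I$, $l=g=0$ and $D=\{|x|>1\}$. Let $|x_0|=\cosh t_1$ with $0<t_1<T$. In polar coordinates the action is a strictly convex radial functional plus an angular kinetic energy. Assumption 3 follows, with $|\hat\varphi|=\cosh(t_1-t)$ before $t_1$, $K=[t_1,T]$ and $F=\nu=1$.

Before $t_1$ we have $\operatorname{tr}\hat H=-d+\coth(t_1-t)+(d-1)\tanh(t_1-t)$, and on $K$ we have $\hat H=-I$. With $G=\frac14(1-e^{-2t_1})+\frac12(T-t_1)$, Theorem 3 gives
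$$\Phi^\epsilon\sim\frac{\kappa_*\,\epsilon^{5/6}\,e^{dT/2}}{\sqrt{\pi\sinh t_1\,\cosh^{d-1}t_1}}\exp\Big(-\frac G\epsilon-\frac{\lambda(T-t_1)}{\epsilon^{1/3}}\Big).$$

## 4 Construction of the estimator

We proceed in three steps. We put each arc in a normal form, study the one dimensional boundary layer, and then combine the two. We write $[t_1,t_2]$ for a generic arc.

### 4.1 Step 1: a normal form

Consider time dependent coordinates $(y,z)\in\mathbb R\times\mathbb R^{d-1}$ near the arc in which $D=\{y>0\}$ and the diffusion matrix is $\operatorname{diag}(1,\alpha(t,y,z))$. By the Gauss lemma, Fermi coordinates have this form. For these, $y=\mathsf d$, and $z$ gives the nearest boundary point in a smoothly moving chart of $\partial D$.

In any such coordinates, let $b^\epsilon_y$ be the Itô drift of $y$, which is affine in $\epsilon$. Set
$$\Theta^\epsilon=\Theta^0+\epsilon\Theta^1=\int_0^yb^\epsilon_y(t,y',z)\,dy' .$$
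If $\mathcal L^\epsilon$ is the generator of (1), conjugation removes the normal drift:
$$e^{\Theta^\epsilon/\epsilon}\Big(\partial_t+\mathcal L^\epsilon-\frac l\epsilon\Big)e^{-\Theta^\epsilon/\epsilon}=\partial_t+\frac\epsilon2\partial_y^2+\frac\epsilon2\operatorname{tr}\alpha\nabla_z^2+\langle B^\epsilon,\nabla_z\rangle-\frac{V^\epsilon}\epsilon . \tag{7}$$
This identity defines $B^\epsilon$ and $V^\epsilon$, which are polynomial in $\epsilon$. Write
$$h^\epsilon(t,y,z,q)=\langle B^\epsilon,q\rangle-\tfrac12\langle q,\alpha q\rangle+V^\epsilon=h+\epsilon h^1+O(\epsilon^2).$$

Subtracting $\Theta^0(t,\varphi(t))$ from the cost on $[t,T]$ changes the Lagrangian to
$$\tfrac12\dot y^2+\tfrac12\langle\dot z-B^0,\alpha^{-1}(\dot z-B^0)\rangle+V^0, \tag{8}$$
and the Hamiltonian to $-\frac12p_y^2+h(t,y,z,q)$. Let $(\bar y,\bar z,\bar p_y,\bar q)$ be the optimal trajectory and its momentum in these variables. Put $f(t)=\partial_yh(t,\bar y,\bar z,\bar q)$. Then
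$$\bar p_y=-\dot{\bar y},\qquad \ddot{\bar y}=f-\tilde F\mathbf 1_K, \tag{9}$$
where $\tilde F$ is the multiplier of the constraint $y\ge0$.

**Lemma 1.** *Near $[t_1,t_2]$ there is a positive function $L$, of class $C^1$ and piecewise $C^2$, that equals $F^{-1/3}$ on the arc and has the following property. Use the coordinate $y=\mathsf d/L(t)$ and the new time $\int L^{-2}dt$, and let $\tau$ be the distance to the arc in the new time. Then the diffusion matrix has the form $\operatorname{diag}(1,\alpha)$, and*
$$\bar y=\tau^2/2,\qquad f\equiv1 .$$

*Proof.* First use Fermi coordinates, and call the corresponding functions $\bar y_0$ and $f_0$. The multiplier does not enter the equation for $\bar q$, so $f_0$ is $C^1$ across the endpoints of the arc. By (9), $f_0=F$ on the arc and $\ddot{\bar y}_0=f_0$ off it.

Next to an endpoint other than $T$, fix a nearby time $t_*$ outside the arc. Between $t_*$ and the endpoint define
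$$\varsigma(t)=\Big|\frac34\int_{t_*}^t\bar y_0^{-2}\,ds\Big|^{-1/3},\qquad L=\frac{2\bar y_0}{\varsigma^2}.$$
Then $|\dot\varsigma|=\varsigma^4/(4\bar y_0^2)=L^{-2}$.

Let $x$ be the distance to the endpoint in the original time, and write $f_0=F_0(1+3kx+\cdots)$ with $F_0>0$. Then
$$\bar y_0=\tfrac12F_0x^2(1+kx+\cdots),\qquad \varsigma^{-3}=F_0^{-2}x^{-3}(1-3kx+\cdots).$$
The last bracket is a smooth function plus a multiple of $x^3\log x$. Hence $L$ is $C^2$ up to the endpoint, and $L=F_0^{-1/3}(1-kx+O(x^2))$. This agrees with $f_0^{-1/3}$ to first order, so $L$ is $C^1$ across the endpoint.

Since $\varsigma$ vanishes at the endpoint, $\varsigma=\tau$ and $\bar y=\bar y_0/L=\tau^2/2$. The quadratic variation of $y$ grows at rate $\epsilon$ in the new time. On the arc the new multiplier is $FL^3=1$. Now (9) gives $f\equiv1$. □

Extend $L$ to a positive $C^1$ function on $[0,T]$. From now on, unless stated otherwise, all times refer to the new clock. A deterministic time change alters neither $\Phi^\epsilon$ nor the likelihood ratios. The new length $t_2-t_1$ of an arc equals $\int F^{2/3}dt$ over that arc in the original time. The coefficients in (7) are piecewise continuous in time, and each of their spatial derivatives is bounded near the trajectory.

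Fix a small $\theta>0$. The *window* of an arc consists of the *entry margin* $[t_1-\theta,t_1)$, the arc, and, if $t_2<T$, the *exit margin* $[t_2,t_2+\theta]$. The remaining intervals are *gaps*. We write $\xi=(\xi_y,\xi_z)=(y-\bar y,z-\bar z)$ in windows and $\xi=x-\hat\varphi$ in gaps.

In a window, let $\check S$ be the Taylor polynomial of degree two in $\xi$ of $\hat S-\Theta^0$. Define
$$\Gamma=\frac{\tau^3}3+\tau\xi_y+\frac{\xi_y^2}{2\tau}\ \text{ on the entry margin},\qquad \Gamma=-\frac{\tau^3}3-\tau\xi_y\ \text{ on the exit margin}.$$
Both solve $\partial_t\Gamma-\frac12\Gamma_y^2+y=0$. The first is the Taylor polynomial of $(2y)^{3/2}/3$ at $\bar y$, and the second equals $\tau^3/6-\tau y$. Set
$$S=\check S-\Gamma\ \text{ on the margins},\qquad S(t,z)=\check S(t,0,z)\ \text{ on the arc}.$$

**Lemma 2.** *The coefficients of $S$ are bounded, and $S$ is continuous at $t_1$. If $t_2<T$, its jump at $t_2$ is $O(|y||\xi|)$. We have $|S_y|\le C\tau|\xi|$ on the entry margin and $|S_y|\le C|\xi|$ on the exit margin. Finally, uniformly in $t$,*
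$$\partial_tS-\Gamma_yS_y-\tfrac12S_y^2+h(t,y,z,\nabla_zS)-y=O(|\xi|^3)\quad\text{on the margins}, \tag{10}$$
$$\partial_tS+h(t,y,z,\nabla_zS)-y=O(|\xi|^3+|y||\xi|)\quad\text{on the arc}. \tag{11}$$

*Proof.* By Assumption 3(b), the first derivative of $J_t$ is $\langle p(t),\xi(t)\rangle$. A change of coordinates therefore adds to $\mathcal Q_t$ only a quadratic form in $\xi(t)$, the same one that the chain rule adds to the Hessian of $\hat S$. So the Hessian of $\check S$ is given by (3) for the Lagrangian (8).

On the arc, admissibility means $\xi_y=0$. Dynamic programming then gives the Riccati equation for the Hamiltonian $h(t,0,z,q)$, with the tangential block at $t_2$ as terminal value. Hence $\partial_tS+h(t,0,z,\nabla_zS)=O(|\xi_z|^3)$, and (11) follows from $f\equiv1$.

By (9), $S$ has no term linear in $\xi_y$. Its Hessian is continuous on the closed exit margin, by coercivity. This gives the bound on $S_y$ there, and the bound on the jump at $t_2$.

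Now let $t=t_1-\tau$, and let $H_1$ be the tangential Hessian at $t_1$. An admissible variation with $\xi(t)=\eta$ satisfies $\dot\xi=(-\eta_y/\tau,0)+w$ on $[t,t_1]$, where $\int w_y=0$. By (8), its cost in (3), with optimal continuation after $t_1$, is
$$\frac{\eta_y^2}\tau+\langle\eta_z,H_1\eta_z\rangle+\int_t^{t_1}\big(w_y^2+\langle w_z,\alpha^{-1}w_z\rangle\big)ds+O\big(\tau|\eta|^2+\sqrt\tau\,|\eta|\,\|w\|_2+\tau\|w\|_2^2\big).$$
Minimizing over $w$ gives $\nabla^2S=\operatorname{diag}(0,H_1)+O(\tau)$. This proves continuity at $t_1$ and the bound on $S_y$.

The left side of (10) equals $\partial_t\check S-\frac12\check S_y^2+h$, whose Taylor polynomial of degree two vanishes by (4). Every term except $h$ is a polynomial of degree at most two. The left side is therefore the Taylor remainder of $\xi\mapsto h(t,y,z,\nabla_zS)$. This is uniformly $O(|\xi|^3)$ because $S$ has bounded coefficients. □

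### 4.2 Step 2: the boundary layer

Let $W^0$ be a scalar Brownian motion. If $t_2<T$, define
$$U(s,\zeta)=e^{s\zeta-s^3/6}\,\Pi(s,\zeta),\qquad \Pi(s,\zeta)=P\big(\zeta+W^0(x)+sx+\tfrac12x^2>0\text{ for all }x\ge0\big).$$
This is the probability studied in [14]. If $t_2=T$, define $U(s,\cdot)=e^{s\mathcal A}e^{-m\zeta}$ for $s\le0$, with $m$ as in (6). The semigroup is understood in the Feynman–Kac sense.

In both cases
$$U(s,\cdot)=e^{-(s'-s)\mathcal A}\,U(s',\cdot)\qquad\text{for }s<s'. \tag{12}$$
In the first case this follows from the Cameron–Martin formula and the Markov property. In both cases $U(s,\cdot)$ is log-concave, by Prékopa's theorem that marginals of log-concave functions are log-concave [19], applied to time discretizations. Put $\kappa=\int_0^\infty U(0,\zeta)\psi(\zeta)\,d\zeta$.

The standard expansions of the Airy function [18] give, as $\zeta\to\infty$,
$$\psi(\zeta)=\frac{\kappa_*\big(1+O(\zeta^{-1/2})\big)}{\sqrt{2\pi}\,(2\zeta)^{1/4}}\,e^{-\frac13(2\zeta)^{3/2}+\lambda\sqrt{2\zeta}},\qquad \frac{\psi'}\psi=-\sqrt{2(\zeta-\lambda)}+O(\zeta^{-1}). \tag{13}$$
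The function $\psi$ has a single critical point, its maximum $\zeta_*\approx1.05$.

**Lemma 3.** *The following hold with constants independent of $m\ge0$.*

1. *The function $\omega(\zeta)=\psi'/\psi+\sqrt{2\zeta}$ satisfies $0<\omega\le C(\zeta^{-1/2}+\zeta^{-1})$.*
2. *If $-s\ge C(1+\sqrt\zeta)$, then $U(s,\zeta)=\kappa e^{\lambda s}\psi(\zeta)\big(1+O(e^{-c|s|})\big)$.*
3. *Suppose $t_2<T$. Then $\kappa=\kappa_*$, and $0\le\partial_\zeta\log U-s\le\zeta^{-1}e^{-s\zeta}$ for $s\ge0$.*
4. *If $s<0$ and $\zeta\ge1$, then $\partial_\zeta\log U\le C-c\min(\sqrt\zeta,|s|)$.*

*Proof.* For part 1, $\omega\sim1/\zeta$ at zero and $\omega\sim\lambda/\sqrt{2\zeta}$ at infinity. At a zero of $\omega$ we would have $\zeta>\zeta_*$ and $\omega'=(2\zeta)^{-1/2}-2\lambda<0$. Then $\omega$ would stay negative after its first zero, which is impossible.

For part 2 we use the standard facts
$$|\mathrm{Ai}(x)|\le Ce^{-\frac23x_+^{3/2}},\quad |\mathrm{Ai}'(x)|\le C(1+|x|),\quad |\mathrm{Ai}'(-2^{1/3}\lambda_k)|\ge c,\quad \lambda_k\asymp k^{2/3}.$$
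Apply the derivative bound for $\zeta\le1$. For $\zeta\ge1$ apply the first bound, together with (13) and $(\zeta-\lambda_k)_+^{3/2}\ge\zeta^{3/2}-\frac32\lambda_k\sqrt\zeta$. This gives
$$|\psi_k(\zeta)|\le Ce^{C\lambda_k}\zeta e^{-\zeta},\qquad |\psi_k(\zeta)|\le Ce^{C\lambda_k(1+\sqrt\zeta)}\psi(\zeta). \tag{14}$$
The first inequality implies $|\int U(0,\cdot)\psi_k|\le Ce^{C\lambda_k}\kappa$. When $t_2=T$ this uses $\kappa\ge c(1+m)^{-2}$. Expand $U(s,\cdot)=e^{s\mathcal A}U(0,\cdot)$ in eigenfunctions. Relative to the first term, the others sum to at most
$$C\sum_{k\ge2}e^{C\lambda_k(1+\sqrt\zeta)-(\lambda_k-\lambda)|s|}\le Ce^{-c|s|}.$$

For part 3, (12) gives $\kappa=e^{-\lambda s-s^3/6}\int_0^\infty e^{s\zeta}\,\Pi\,\psi\,d\zeta$ for all $s>0$. Comparison with a constant drift gives $1-\Pi\le e^{-2s\zeta}$. As $s\to\infty$ we may therefore replace $\Pi$ by $1$ and the half line by $\mathbb R$. The identity $\int_{\mathbb R}e^{px}\mathrm{Ai}(x)\,dx=e^{p^3/3}$ then gives $\kappa=\kappa_*$.

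Next, $\Pi$ increases in both variables and solves $\Pi_s+s\Pi_\zeta+\frac12\Pi_{\zeta\zeta}=0$. So $e^{2s\zeta}\Pi_\zeta$ decreases in $\zeta$, and
$$\Pi\ge\Pi_\zeta\int_0^\zeta e^{2sx}dx\ge\zeta e^{s\zeta}\,\Pi_\zeta .$$
This completes part 3.

For part 4, note that $U(0,\zeta)/\zeta$ decreases in both cases. If $Y$ is a three dimensional Bessel process started at $\zeta$, then
$$\frac{U(s,\zeta)}\zeta=\mathbf E\Big[e^{-\int_0^{|s|}Y}\,\frac{U(0,Y(|s|))}{Y(|s|)}\Big].$$
This decreases in $\zeta$ by monotone coupling. Thus $\partial_\zeta\log U\le1/\zeta$, which suffices when $\min(\sqrt\zeta,|s|)$ is bounded. Otherwise put $\zeta'=\min(\zeta,c's^2)$, with $c'$ small enough that part 2 applies at $\zeta'$. Log-concavity and (13) give
$$\partial_\zeta\log U(s,\zeta)\le\frac2{\zeta'}\log\frac{U(s,\zeta')}{U(s,\zeta'/2)}\le-c\sqrt{\zeta'} .\qquad\square$$

### 4.3 Step 3: the change of measure

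In a window put $s=(t-t_2)\epsilon^{-1/3}$ and $\zeta=y\epsilon^{-2/3}$, and let $t_{\rm mid}$ be the midpoint of the arc. Define
$$u(t,y)=\begin{cases}\kappa e^{\lambda s}\psi(\zeta),&t<t_{\rm mid},\\ U(s,\zeta),&t\ge t_{\rm mid},\end{cases}\qquad\qquad \beta=\epsilon\,\partial_y\log u .$$
On both time intervals, $\partial_tu+\frac\epsilon2u_{yy}=yu/\epsilon$. Our importance function is
$$\Psi=e^{-\hat S/\epsilon-A(t)}\ \text{ in gaps},\qquad \Psi=u\,e^{-(S+\Theta^\epsilon)/\epsilon-A(t)}\ \text{ in windows}.$$
Here $A$ is continuous and $A(T)=0$. With all coefficients evaluated along the optimal trajectory, we take
$$-\dot A=\tfrac12\operatorname{tr}a\hat H\ \text{ in gaps},\qquad -\dot A=\tfrac12\big(S_{yy}+\operatorname{tr}\alpha\nabla_z^2S\big)+h^1\ \text{ in windows}.$$

Let $T_r$ be the first time that $|X^\epsilon-\hat\varphi|=r$, and let $E_r=\{T_r>T\}$. We take $r\le r_0$, with $r_0$ so small that the closed tube lies in $D$ during gaps and in the charts during windows. Let $\hat Q^\epsilon$ be the law of the process that uses the feedback
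$$\hat v^\epsilon=\epsilon\,\sigma^T\nabla\log\Psi$$
until $T_r$, and no feedback afterwards. In a window, before $T_r$, this process solves
$$dy=(\beta-S_y)\,dt+\sqrt\epsilon\,dW^0,\qquad dz=(B^\epsilon-\alpha\nabla_zS)\,dt+\sqrt\epsilon\,\alpha^{1/2}dW', \tag{15}$$
with independent Brownian motions $W^0$ and $W'$.

The coefficients are locally Lipschitz in $\{y>0\}$, and $y$ does not reach zero before $T_r$. Indeed, after the bounded drift $S_y$ is removed by Girsanov's theorem, $y$ is the Doob transform by $u$ of the killed Feynman–Kac process. By (12) and $\mathcal A\psi=\lambda\psi$, this transform has total mass one on positive paths.

The main score is
$$w=\mathcal G\,Z_{\hat v^\epsilon}\mathbf 1_{E_r}.$$
Apply Girsanov's theorem on the paths that keep a given positive distance from $\partial D$, and let this distance decrease to zero. We obtain
$$w\,d\hat Q^\epsilon=\mathcal G\mathbf 1_{E_r}\,dP. \tag{16}$$

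For the remaining paths we use a finite mixture of shifts, in the manner of Sadowsky and Bucklew [16].

**Lemma 4.** *For each $r>0$ there are $\eta>0$ and finitely many deterministic controls $v_0(t),\dots,v_k(t)$, independent of $\epsilon$, with the following property. Let $\bar Q^\epsilon$ be the equal mixture of their sampling laws, and let $\bar w=\mathcal G\mathbf 1_{E_r^c}\,dP/d\bar Q^\epsilon$. Then*
$$\limsup_{\epsilon\to0}\ \epsilon\log\mathbf E_{\bar Q^\epsilon}[\bar w^2]\le-2G-\eta .$$

*Proof.* Let $\mathcal B$ be the closed set of paths in $\bar D$ at uniform distance at least $r$ from $\hat\varphi$. Since $J$ has compact level sets and a unique minimizer, $J\ge G+\eta$ on $\mathcal B$ for some $\eta>0$.

For $v\in L^2$, let $\varphi^v$ solve $\dot\varphi=b+\sigma v$ with $\varphi(0)=x_0$. Let $\mathcal K$ be the set of $v$ with $\varphi^v\in\mathcal B$ and $\frac12\|v\|^2\le2G+\eta+2\sup|\mathcal C|$. It is weakly compact. For $v\in\mathcal K$ choose a smooth $v'$ with $\frac12\|v-v'\|^2<\eta$. Then
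$$\mathcal C(\varphi^v)+\langle v',v\rangle-\tfrac12\|v'\|^2>G,$$
and this persists in a weak neighborhood of $v$ in $\mathcal K$. Choose $v_1,\dots,v_k$ from a finite subcover, and put $v_0=0$.

We have $d\bar Q^\epsilon/dP\ge(k+1)^{-1}e^{\Lambda/\epsilon}$, where
$$\Lambda=\max_j\Big(\sqrt\epsilon\int\langle v_j,dW\rangle-\tfrac12\|v_j\|^2\Big)$$
is a nonnegative continuous function of $\sqrt\epsilon W$. Apply the large deviations principle for $(\sqrt\epsilon W,X^\epsilon)$ and Varadhan's upper bound [20, Sections 5.6 and 4.3]. The limit superior is at most
$$-\inf_{v:\ \varphi^v\in\mathcal B}\Big\{\tfrac12\|v\|^2+2\mathcal C(\varphi^v)+\max_j\big(\langle v_j,v\rangle-\tfrac12\|v_j\|^2\big)\Big\}.$$
On $\mathcal K$ the bracket exceeds $J(\varphi^v)+G\ge2G+\eta$. Off $\mathcal K$ it exceeds $2G+\eta$ by the definition of $\mathcal K$. □

With independent samples $w_j$ under $\hat Q^\epsilon$ and $\bar w_j$ under $\bar Q^\epsilon$, define
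$$\hat\delta(\epsilon)=\frac1M\sum_{j=1}^M(w_j+\bar w_j).$$
By (16) this estimator is unbiased. The mixture is obtained by compactness and serves only to remove the bias. The results below show that omitting it causes a relative bias of order $e^{-c/\epsilon}$.

## 5 Vanishing relative error

We first bound $\log w$, up to a deterministic constant, by a functional of the sample path. We then bound this functional by a Hölder norm of the noise. The second bound is pathwise, so no factor $\exp(c\epsilon^{-1/3})$ is lost in estimating moments. In Lemmas 5 and 6 the constants may depend on $\theta$ and $\gamma$, but not on $\epsilon$ or on $r\le r_0$.

On the margins put $\tilde\beta=\beta+\Gamma_y$, and write $\omega_\epsilon=\epsilon^{1/3}\omega(\zeta)$. Before $t_{\rm mid}$ we have $\beta=-\sqrt{2y}+\omega_\epsilon$. Lemma 3 gives
$$\tau\tilde\beta=\tfrac12\big(\sqrt{2y}-\tau\big)^2+\tau\omega_\epsilon\ge0\quad\text{on the entry margin}, \tag{17}$$
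$$0\le\tilde\beta=\beta-\tau\le\epsilon^{1/3}\zeta^{-1}e^{-s\zeta}\quad\text{on the exit margin}. \tag{18}$$
Along a sample path define $\|\xi\|=\sup_t|\xi(t)|$ and
$$\mathcal I=\sum_{\rm arcs}\Big(\int_{\rm entry}\tau\tilde\beta\,dt+\int_{t_1}^{t_2}y\,dt+y(t_2)+\int_{\rm exit}\tilde\beta\,dt\Big).$$

Let $\Sigma_\theta$ be the sum over windows of the increment of $\Theta^1(t,\hat\varphi(t))$ across the window. Put
$$C_\theta=(2\pi\theta)^{-n/2}e^{-A(0)+\Sigma_\theta},\qquad \Psi_0=C_\theta\,e^{-G/\epsilon}\prod_{\rm arcs}\kappa_*\kappa\,\epsilon^{1/6}e^{-\lambda(t_2-t_1)\epsilon^{-1/3}}. \tag{19}$$

**Lemma 5.** *If $r_0$ and $\epsilon$ are small, then $\hat Q^\epsilon$-almost surely on $E_r$,*
$$\Big|\log\frac w{\Psi_0}\Big|\le C\epsilon^{1/3}+\frac C\epsilon\|\xi\|\big(\|\xi\|^2+\epsilon^{2/3}+\mathcal I\big).$$

*Proof.* Let $\mathcal E=\Psi^{-1}(\partial_t+\mathcal L^\epsilon-l/\epsilon)\Psi$. In Itô's formula for $\log\Psi$, the stochastic integral cancels the one in $Z_{\hat v^\epsilon}$. Thus
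$$\log w=-G/\epsilon-A(0)+\int_0^T\mathcal E\,dt+\sum(\text{jumps of }\log\Psi),$$
where the last jump is $-g/\epsilon-\log\Psi(T,\cdot)$.

In gaps, (4) and the choice of $A$ give $\mathcal E=O(|\xi|^3/\epsilon+|\xi|)$. In windows, (7) and the equation for $u$ give
$$\mathcal E=-\frac1\epsilon\Big(\partial_tS+\beta S_y-\tfrac12S_y^2+h^\epsilon(t,y,z,\nabla_zS)-y\Big)-\tfrac12\big(S_{yy}+\operatorname{tr}\alpha\nabla_z^2S\big)-\dot A .$$
By (10) and (11), this is $O(|\xi|^3/\epsilon+|\xi|+\epsilon)$, plus $-\tilde\beta S_y/\epsilon$ on the margins and $O(y|\xi|/\epsilon)$ on the arc. The bounds on $S_y$ in Lemma 2 show that $\int|\mathcal E|\,dt$ has the required size.

There is no jump at $t_1$. The other jumps are as follows.

*At the start of a window.* The jump is $\log u+\Gamma/\epsilon-\Theta^1+O(|\xi|^3/\epsilon)$. Here $y\ge\theta^2/4$, so the $y$-derivative of $\log u+(2y)^{3/2}/(3\epsilon)$ is $\omega_\epsilon/\epsilon=O(\epsilon^{-1/3})$. Evaluating at $\xi=0$ by (13), we find that the jump is
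$$\log\Big(\frac{\kappa_*\kappa\,\epsilon^{1/6}}{\sqrt{2\pi\theta}}e^{-\lambda(t_2-t_1)\epsilon^{-1/3}}\Big)-\Theta^1(t,\hat\varphi)+O\big(\epsilon^{1/3}+\epsilon^{-1/3}|\xi|+|\xi|^3/\epsilon\big).$$

*At $t_{\rm mid}$.* Here $|s|\ge c\epsilon^{-1/3}$ and $\zeta\le Cr_0\epsilon^{-2/3}$. By Lemma 3(2) the jump is $O(e^{-c\epsilon^{-1/3}})$.

*At $t_2<T$.* By Lemma 2 the jump is $O(y|\xi|/\epsilon)$.

*At the end of an exit margin.* Here $u=e^{-\Gamma/\epsilon}\Pi$ and $1-\Pi\le e^{-2\theta y/\epsilon}\le e^{-c/\epsilon}$. The jump is $\Theta^1(t,\hat\varphi)+O(|\xi|^3/\epsilon+|\xi|+\epsilon)$.

*At $T$.* If $T\notin K$, the jump is $O(|\xi|^3/\epsilon)$. If $T\in K$, then $u=e^{-\nu\mathsf d/\epsilon}$ by (6). The Taylor polynomial of $g-\nu\mathsf d-\Theta^0$ equals $S$ on $\{y=0\}$, and by (9) it has no term linear in $y$. So the jump is $O\big((|\xi|^3+y|\xi|)/\epsilon+|\xi|\big)$.

The deterministic terms add up to $\log\Psi_0$. □

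Fix $0<\gamma<1/6$ and put $\mu=4\gamma/(1+2\gamma)<1/2$. Consider the martingale parts of $\xi$ in the windows and gaps, stopped at $T_r$. Let $\Xi$ be the maximum of $\sqrt\epsilon$ and their $\mu$-Hölder seminorms. Each component is $\sqrt\epsilon$ times a Brownian motion run with a clock of bounded speed. Fernique's theorem therefore gives
$$\mathbf E_{\hat Q^\epsilon}\exp(c\,\Xi^2/\epsilon)\le C. \tag{20}$$
Set $\Delta=\Xi^{1/2+\gamma}$. Then $\Delta\ge\epsilon^{1/3}$ and $\Xi=\Delta^{2-\mu}$, so
$$\Xi\,x^\mu\le\Delta^2+\Delta x\qquad\text{for all }x\ge0. \tag{21}$$

**Lemma 6.** *Almost surely under $\hat Q^\epsilon$, we have $|\xi|\le C\,\Xi$ up to time $T_r\wedge T$, and $\mathcal I\le C\Delta^2$ on $E_r$.*

*Proof.* In gaps the drift of $\xi$ is $O(|\xi|)$. In windows the drift of $\xi_z$ is $O(|\xi|+\epsilon)$. For $\xi_y$ we claim that, for a large constant $C_0$,
$$\beta-\dot{\bar y}\ge0\ \text{ if }\xi_y<0,\qquad \beta-\dot{\bar y}\le C\epsilon^{1/3}e^{-|s|}\ \text{ if }\xi_y\ge C_0\epsilon^{2/3}. \tag{22}$$
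Before $t_{\rm mid}$,
$$\beta-\dot{\bar y}=\omega_\epsilon-\frac{2\xi_y}{\sqrt{2y}+\sqrt{2\bar y}} .$$
Here $\omega_\epsilon>0$, and $\omega_\epsilon\le C\epsilon^{2/3}y^{-1/2}$ when $\zeta\ge1$, so (22) holds. On the rest of the arc $\xi_y=y>0$, and we use Lemma 3(4). On the exit margin we use (18).

Integrate (15) from the last time that $\xi_y$ was in $[0,C_0\epsilon^{2/3}]$, or from the start $t_0$ of the window if there is no such time. Since $\int\epsilon^{1/3}e^{-|s|}dt\le2\epsilon^{2/3}$, (22) gives
$$|\xi_y(t)|\le|\xi_y(t_0)|+C\,\Xi+C\int_{t_0}^t|\xi| .$$
Gronwall's inequality, applied on successive gaps and windows, proves the first assertion.

In a window we may now write $dy=\beta\,dt+d\chi$, where $\chi$ has $\mu$-Hölder seminorm at most $C\,\Xi$. By this equation, (17) and (18), we have $\mathcal I\le C(1+\Xi)$. This is enough when $\Xi$ exceeds a fixed small constant. We assume from now on that it does not.

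*Entry margin.* Put $\tau_*=C_1\sqrt\Xi$, with $C_1$ so large that $y\ge\tau^2/4\ge\epsilon^{2/3}$ for $\tau\ge\tau_*$. In that range (17) gives
$$\tau\tilde\beta\le C\,\Xi^2/\tau^2+C\epsilon^{2/3}.$$
For $\tau\le\tau_*$ we have $y\le C\,\Xi$. Integrating $\omega_\epsilon\,dt=dy+\sqrt{2y}\,dt-d\chi$ over this range gives $\int\omega_\epsilon\,dt\le C\,\Xi$. Altogether,
$$\int_{\rm entry}\tau\tilde\beta\,dt\le C\big(\Xi^{3/2}+\epsilon^{2/3}\big)\le C\Delta^2 .$$

*Arc.* By Lemma 3(1) and 3(4), $\beta\le C\Delta-c\min(\sqrt y,t_2-t)$ whenever $y\ge\Delta^2$. Fix $t$ and a constant $C_2\ge1$. Let $t'\le t$ be the last time on the arc at which $y\le C_2^2\Delta^2$, with $t'=t_1$ if there is none. With $x=t-t'$, (21) gives
$$y(t)-y(t')\le C(\Delta^2+\Delta x)-c\int_0^x\min(C_2\Delta,x')\,dx' .$$
The integral is at least $C_2\Delta x-\frac12C_2^2\Delta^2$. Choosing $C_2$ large, we obtain
$$y(t)\le C\Delta^2+\big(y(t_1)-\Delta\,(t-t_1)\big)_+ . \tag{23}$$
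Since $y(t_1)\le C\,\Xi$ and $\Xi/\Delta$ is small, the last term vanishes at $t_2$. Its integral is at most $C\,\Xi^2/\Delta=C\,\Xi^{3/2-\gamma}\le C\Delta^2$.

*Exit margin.* Let $t_2+\tau'$ be the last time in the margin at which $y\le\epsilon^{2/3}$, with $\tau'=0$ if there is none. By (18), the integral of $\tilde\beta$ after this time is at most $\epsilon^{2/3}$. Before it, the equation $dy=(\tau+\tilde\beta)\,dt+d\chi$ and (21) give
$$\int_{t_2}^{t_2+\tau'}\tilde\beta\,dt\le\epsilon^{2/3}-\tfrac12\tau'^2+C(\Delta^2+\Delta\tau')\le C\Delta^2 .\qquad\square$$

*Proof of Theorem 2.* Let $N=\Xi/\sqrt\epsilon\ge1$. On $E_r$ we have $\|\xi\|\le C\min(r,\Xi)$, and hence $\|\xi\|^2\le C\Delta^2$. Lemmas 5 and 6 give
$$\Big|\log\frac w{\Psi_0}\Big|\le C\epsilon^{1/3}+\frac C\epsilon\min(r,\Xi)\,\Xi^{1+2\gamma}\le C\epsilon^{1/3}+C\min(r,\sqrt\epsilon N)^{2\gamma}N^2 .$$
Using $|e^x-1|\le|x|e^{|x|}$, we get
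$$|w/\Psi_0-1|\le C\epsilon^\gamma N^3\exp(Cr^{2\gamma}N^2)\quad\text{on }E_r .$$
The constants here and in (20) do not depend on $r$. Fix $r$ so small that (20) bounds the second moment of $N^3\exp(Cr^{2\gamma}N^2)$ uniformly in $\epsilon$. By Lemma 6,
$$\hat Q^\epsilon(E_r^c)\le\hat Q^\epsilon(C\,\Xi\ge r)\le Ce^{-cr^2/\epsilon}.$$
Therefore
$$\mathbf E_{\hat Q^\epsilon}\big[(w/\Psi_0-1)^2\big]\le C\epsilon^{2\gamma}. \tag{24}$$

Since $\log\Psi_0=-G/\epsilon+O(\epsilon^{-1/3})$, Lemma 4 gives $\mathbf E_{\bar Q^\epsilon}[\bar w^2]\le e^{-c/\epsilon}\Psi_0^2$. It follows that
$$\Phi^\epsilon=\Psi_0\big(1+O(\epsilon^\gamma)\big), \tag{25}$$
and that $\operatorname{var}(w+\bar w)\le C\epsilon^{2\gamma}(\Phi^\epsilon)^2$. By (16), the total variation distance in the theorem is at most
$$\mathbf E_{\hat Q^\epsilon}|w/\Phi^\epsilon-1|+\mathbf E_{\bar Q^\epsilon}[\bar w]/\Phi^\epsilon\le C\epsilon^\gamma .\qquad\square$$

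*Proof of Theorem 3.* By (19), (25) and Lemma 3(3), it remains to identify $C_\theta$. Since (25) holds for every small $\theta$, the number $C_\theta$ does not depend on $\theta$. We compute it by letting $\theta\to0$. In this limit $\Sigma_\theta$ vanishes, and so does the contribution of the margins to $A(0)$.

Return to the original time. On an arc put $\mathsf S=S+\Theta^0$. Apply $\partial_t+\mathcal L^\epsilon-l/\epsilon$ to $e^{-\mathsf S/\epsilon-\Theta^1}$, divide by this function, and take the coefficient of $\epsilon^0$ at $\hat\varphi(t)$. Computing once with (7) and once in the original coordinates gives
$$-\dot A=\tfrac12\operatorname{tr}a\nabla^2\mathsf S+\tfrac d{dt}\Theta^1(t,\hat\varphi(t))=\tfrac12\operatorname{tr}a\nabla^2\mathsf S,$$
because $\Theta^1$ vanishes on $\partial D$.

The functions $\mathsf S$ and $\hat S$ have the same gradient and the same tangential Hessian at $\hat\varphi$. The field $b-a\nabla\mathsf S$ preserves $y=\mathsf d/L$, which means
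$$\partial_t\mathsf d+\langle\nabla\mathsf d,b-a\nabla\mathsf S\rangle=(\dot L/L)\,\mathsf d .$$
Comparison with (5) gives $\nabla^2\mathsf S=\hat H-(\dot L/L)\nabla\mathsf d\otimes\nabla\mathsf d$. Hence $-\dot A=\frac12(\operatorname{tr}a\hat H-\dot L/L)$ on the arc. Each arc thus contributes an extra factor $(L(t^{\rm out})/L(t^{\rm in}))^{1/2}$ to $e^{-A(0)}$.

By Lemma 2, $\operatorname{tr}a\hat H=(t^{\rm in}-t)^{-1}+O(1)$ just before an entry time. So the limit $\mathcal D$ exists, and it may be taken with a different cutoff at each arc. An entry margin has original length $\theta'\sim L(t^{\rm in})^2\theta$, so $(2\pi\theta)^{-1/2}\sim L(t^{\rm in})(2\pi\theta')^{-1/2}$. We conclude that
$$C_\theta=\mathcal D\prod_i\big(L(t_i^{\rm in})L(t_i^{\rm out})\big)^{1/2}.$$
Since $L=F^{-1/3}$ on $K$, this is the stated constant. □

## 6 Feedbacks that do not depend on the noise

We now prove Theorem 1. There is a strip in which the sampler of Section 4 moves toward the boundary at noise level $\epsilon$ and away from it at level $2\epsilon$. A given feedback must disagree with one of the two on half of this strip.

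We again use the clock of Lemma 1, and fix $\gamma,\theta,r$ as in Theorem 2. Choose an arc, times $t_1<t'<t''<t_{\rm mid}$, and a compact interval $I\subset(\zeta_*,2^{2/3}\zeta_*)$ of positive length. Let
$$\Omega=\{(t,y,z):\ t'\le t\le t'',\ \ y\in\epsilon^{2/3}I,\ \ |\xi_z|\le\sqrt\epsilon\}.$$
When $d=1$, the variable $z$ is simply absent.

We use Aronson's interior lower bound [21]. Consider a uniformly parabolic operator in divergence form with bounded measurable coefficients, including those of first order. Its Dirichlet kernel in a ball is bounded below when both points lie in a smaller concentric ball and the elapsed time lies in a compact subset of $(0,\infty)$. The positive lower bound depends only on these sets and on the bounds for the operator.

**Lemma 7.** *There is $c>0$ such that the following holds for small $\epsilon$. Let $\epsilon'\in\{\epsilon,2\epsilon\}$, and let $\Omega'\subset\Omega$ be a Borel set with at least half the volume of $\Omega$. Then, with $\hat Q^{\epsilon'}$-probability at least $c$, the process spends time at least $c$ in $\Omega'$ before $T_r$.*

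*Proof.* By Lemma 6 and (20), there is $C_3\ge1$ such that, with probability at least $1/2$, both $T_r>t_1$ and $|\xi(t_1)|\le C_3\sqrt{\epsilon'}$. Condition on such a state.

On the arc $S_y=0$, so $y$ solves an autonomous equation driven by $W^0$. We continue this solution beyond $T_r$. Before $t_{\rm mid}$, the scaled coordinate $\zeta$ is the Ferrari–Spohn diffusion. Its transition density over a scaled time $s$ is
$$\frac{\psi(\zeta')}{\psi(\zeta)}\sum_ke^{-(\lambda_k-\lambda)s}\psi_k(\zeta)\psi_k(\zeta').$$
For $t\in[t',t'']$ we have $s\ge c\epsilon^{-1/3}$, and the initial value satisfies $\zeta\le C\epsilon^{-1/6}$. By (14) the density is $\psi(\zeta')^2(1+o(1))$, uniformly for bounded $\zeta'$. The estimate (23) uses only the equation for $y$. It shows that $y\le2C_3\sqrt{\epsilon'}$ on $[t_1,t'']$ with probability $1-o(1)$.

Condition further on such a path of $y$. Then $\xi_z/\sqrt{\epsilon'}$ is a diffusion driven by the independent Brownian motion $W'$. In the ball of radius $2C_3$ its drift is bounded. Its diffusion matrix is uniformly elliptic and uniformly Lipschitz in space, so its generator can be written in divergence form. By Aronson's bound, the process killed on leaving this ball has density at least $c$ on the unit ball at all times in $[t',t'']$. A path that has not been killed has not left the tube.

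The expected time spent in $\Omega'$ before $T_r$ is therefore at least $c|\Omega'|/|\Omega|-o(1)$, uniformly in $\Omega'$. This time is at most $T$, so the lemma follows. □

*Proof of Theorem 1.* Under a feedback $v$, the drift of $y$ at noise level $\epsilon'$ is $\beta_v+O(\epsilon')$, where
$$\beta_v=b_y^0+\langle\sigma^T\nabla y,v\rangle$$
does not depend on $\epsilon'$. The error term does not depend on $v$.

On $\Omega$, the drift of $y$ under $\hat v^{\epsilon'}$ is $\epsilon'^{1/3}(\psi'/\psi)(y\epsilon'^{-2/3})$. By the choice of $I$, it is at most $-c\epsilon^{1/3}$ for $\epsilon'=\epsilon$, and at least $c\epsilon^{1/3}$ for $\epsilon'=2\epsilon$.

If $\{\beta_v\ge0\}$ fills at least half of $\Omega$, let $\Omega'$ be this part of $\Omega$ and take $\epsilon'=\epsilon$. Otherwise let $\Omega'$ be the rest of $\Omega$ and take $\epsilon'=2\epsilon$. Since $|\sigma^T\nabla y|=1$, in either case
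$$|\hat v^{\epsilon'}-v|\ge c\epsilon^{1/3}\quad\text{on }\Omega'.$$

Work at level $\epsilon'$. Let $\hat W$ be the Brownian motion that drives the process under $\hat Q^{\epsilon'}$, and define
$$\mathcal M=\frac1{\sqrt{\epsilon'}}\int_0^{T\wedge T_r}\langle\hat v^{\epsilon'}-v,d\hat W\rangle,\qquad \langle\mathcal M\rangle=\frac1{\epsilon'}\int_0^{T\wedge T_r}|\hat v^{\epsilon'}-v|^2dt .$$
On $E_r$ we have $Z_v/Z_{\hat v^{\epsilon'}}=e^{\mathcal M+\langle\mathcal M\rangle/2}$. Hence (16) gives
$$R^{\epsilon'}(v)\ge\mathbf E_{\hat Q^{\epsilon'}}\Big[(w/\Phi^{\epsilon'})^2\,e^{\mathcal M+\langle\mathcal M\rangle/2}\Big]. \tag{26}$$

We restrict this expectation to the intersection of three events.

- By Lemma 7, $\langle\mathcal M\rangle\ge c_0\epsilon^{-1/3}$ with probability at least $c_0$, for some $c_0>0$ independent of $v$.
- The supermartingale inequality $\mathbf E_{\hat Q^{\epsilon'}}e^{-\mathcal M/2-\langle\mathcal M\rangle/8}\le1$ shows that $\mathcal M>-\frac14\langle\mathcal M\rangle-x$, except with probability at most $e^{-x/2}$. Fix $x$ with $e^{-x/2}=c_0/4$.
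- By (24) and (25), $w\ge\Phi^{\epsilon'}/2$, except with probability at most $c_0/4$ when $\epsilon$ is small.

The intersection has probability at least $c_0/2$. So (26) yields
$$R^{\epsilon'}(v)\ge\frac{c_0}8\exp\Big(\frac{c_0}4\,\epsilon^{-1/3}-x\Big).$$
None of the constants depends on $v$, which proves the theorem. □
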